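# Near-Optimal Mistake–Query Trade-offs for Every Drift Sequence under Benign Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stream-based active learning of a VC class from independent examples with drifting distribution, when the noise is fixed and the Bayes classifier is in the class. For every sequence of distributions and every such noise, we give a criterion for whether $M$ excess mistakes and $Q$ label requests suffice over $T$ rounds. If it holds, an algorithm told only $T$, $M$ and $Q$ attains both, up to factors polynomial in the VC dimension and $\log T$. If it fails, and the class contains star trees (as planar linear separators do), every algorithm fails, up to a constant factor, on some re-encoding of the stream that is no noisier.

## 1 Introduction

Yang (2011) bounded the mistakes and queries of disagreement-based active learners when the distribution drifts in an unknown, totally bounded family. Her rates use polynomial covering numbers, the disagreement coefficient and Tsybakov's condition. Her upper and lower bounds under noise differ, and she asks how mistakes trade against queries.

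We determine how far results of this kind can be improved. The obstruction is a *ladder*: a nested sequence of regions, each almost unvisited until its turn comes, and then visited $\lambda$ times. A ladder of $H$ regions with label margin at most $\gamma$ forces about $\lambda H^2/(\gamma M)$ queries on a learner that makes $M\ll\gamma\lambda H$ excess mistakes. If also $M\ll H/\gamma$, no number of queries is enough. Our main theorem says that there is no other obstruction.

For classes with star trees, this gives the minimax trade-off, up to factors polynomial in the VC dimension and $\log T$, under every assumption that survives re-encoding the examples and reducing the noise. Covering conditions, Bartlett's slow drift, bounded density ratios and Tsybakov's condition are all of this kind. Section 6 works out two cases. For example, under drift $\Delta$ per round and Tsybakov exponent $\alpha$, with $T\ge1/\Delta$, every VC class admits excess error rate $\tilde O(\sqrt\Delta)$ while querying an $\tilde O(\Delta^{\alpha/(2\alpha+2)})$ fraction of the stream.

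Throughout, the examples are independent, the horizon is known, and the Bayes classifier is in the class. The algorithm is not computationally efficient.

## 2 Definitions and Notation

Let $\mathbb C$ be a class of VC dimension $1\le d<\infty$ on $\mathcal X$, and let $T\ge2$. An *instance* consists of distributions $\mathcal D_1,\dots,\mathcal D_T$ and a function $\eta:\mathcal X\to[0,1]$. The pairs $(X_t,Y_t)$ are independent, with $X_t\sim\mathcal D_t$ and $\mathbb P(Y_t=+1\mid X_t)=\eta(X_t)$. The learner sees $X_t$, predicts $\hat Y_t\in\{-1,+1\}$, and may then request $Y_t$.

The *margin* is $\mu(x)=|2\eta(x)-1|$, and $\mu_t=\mu(X_t)$. We write $\nu_s=\mathcal D_1+\dots+\mathcal D_s$ and $\nu_s(z)=\int z\,d\nu_s$. The base of $\log$ is 2, and $J=\lceil\log T\rceil$.

### 2.1 Assumptions

We take the set of labelings of a sample to depend measurably on the sample. The following is always in force.

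**Assumption 1.** Some $h^*\in\mathbb C$ has $(2\eta-1)h^*\ge0$ everywhere.

For a set $F$ of rounds, let $\mathrm{reg}(F)=\sum_{t\in F}\mu_t\,\mathbb I[\hat Y_t\ne h^*(X_t)]$. The expected excess number of mistakes is $\bar R_T=\mathbb E\,\mathrm{reg}([T])$. The expected number of queries is $\bar Q_T$.

The next assumption is used only for lower bounds.

**Assumption 2 (star trees).** For all $N,H$, there are a point $x_0$, points $x_\tau\neq x_0$ indexed by the nonempty strings $\tau$ over $[N]$ of length at most $H$, and classifiers $h_\sigma\in\mathbb C$ for $\sigma\in[N]^H$, such that all $h_\sigma$ agree at $x_0$, and $h_\sigma(x_{\sigma_1\cdots\sigma_{i-1}j})=+1$ exactly when $j=\sigma_i$.

The planar separators $(u,v)\mapsto\mathrm{sign}(pu+q-v)$ satisfy this. Given an open set of parameters containing $(p,q)$, take the points $(j,\,pj+q+\delta j^2)$ for $j\in[N]$. The parameter $(p+2\delta j,\ q-\delta j^2+\delta/2)$ gives the value $\delta(\frac12-(j-j')^2)$ at point $j'$. So for small $\delta>0$, each point is the only positive one on some open subset. Recurse in these subsets, starting from $\{q>0\}$ and $x_0=(0,0)$.

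### 2.2 Ladders and the Main Results

**Definition 1.** Let $\gamma\in(0,1]$, and let $\lambda,H$ be positive integers. A *$(\gamma,\lambda)$-ladder of height $H$* consists of times $0=s_0<\dots<s_H\le T$ and measurable functions $\mathbb I[\mu\le\gamma]\ge z_1\ge\dots\ge z_H\ge0$ such that
$$\nu_{s_{i-1}}(z_i)\le\tfrac18\quad\text{and}\quad\nu_{s_i}(z_i)\ge\lambda\qquad\text{for all }i.$$
An instance *blocks* $(M,Q)$ if it has a ladder with
$$\gamma\lambda H\ge M\quad\text{and}\quad\big(H\ge\gamma M\ \text{ or }\ \lambda H^2\ge\gamma MQ\big).$$

Let $L=Cd^2\log^5T$, where $C$ is a sufficiently large absolute constant. We often use one factor of $L$ to absorb a constant times $\log^3T$.

**Theorem 1.** *For every $1\le M\le T$ and $Q\ge1$, the algorithm of Section 5 has $\bar R_T\le L^{10}M$ and $\bar Q_T\le L^{10}Q$ on every instance that does not block $(M,Q)$.*

A lower bound cannot concern a single instance, since the learner could have $h^*$ built in. We therefore let the adversary choose how the examples are encoded.

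**Definition 2.** An instance $(\mathcal D'_1,\dots,\mathcal D'_T,\eta')$ is an *image* of $(\mathcal D_1,\dots,\mathcal D_T,\eta)$ if one Markov kernel sends every $\mathcal D_t$ to $\mathcal D_t'$, and sends each $x$ only to points $x'$ with $\mu'(x')\ge\mu(x)$.

**Theorem 2.** *Under Assumption 2, if an instance blocks $(M,Q)$, where $M,Q>0$, then every algorithm has $\bar R_T/M+\bar Q_T/Q\ge2^{-12}$ on some image of it.*

**Corollary 1.** *Suppose Assumption 2 holds and $\mathbb S$ is a set of instances closed under images. If some algorithm has $\bar R_T\le M$ and $\bar Q_T\le Q$ throughout $\mathbb S$, where $M,Q\ge1$, then an algorithm depending only on $\mathbb C,T,M,Q$ matches both bounds on $\mathbb S$ within a factor $2^{14}L^{10}$.*

*Proof.* By Theorem 2, no member of $\mathbb S$ blocks $(2^{14}M,2^{14}Q)$. Apply Theorem 1, or never query if $2^{14}M>T$. □

## 3 Related Work

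**Active learning with a fixed distribution.** Hanneke and Yang (2015) found minimax label complexities in the pool-based model, using star sets. Star trees appear in Hanneke, Karbasi, Moran, and Velegkas (2024). For i.i.d. streams, the trade-off is studied by Hanneke and Yang (2021) without noise, and by Huang, Salgia, and Zhao (2019) under Tsybakov noise. Our lower bound places a star at each node of the tree construction of Yang (2011).

**Passive learning with a changing distribution.** Bartlett (1992) studied slow drift. Wu, Grama, and Szpankowski (2023) and Blanchard (2025) bound regret through sequential and multiscale covers. Blanchard, Shetty, and Rakhlin (2026) characterize the families of distributions under which every VC class is learnable. These works observe every label. We know of no earlier characterization of the query cost for an arbitrary sequence of distributions.

**Techniques used here.** Abstaining when both labels leave the version space large comes from Goel, Hanneke, Moran, and Shetty (2023), and has roots in Hanneke (2012). Yu and Blanchard (2026) and Blanchard, Edelman, Goel, Narayanan, and Yu (2026) treat unknown distributions. Lemma 1 follows their template, including updates only on mistakes, with a different potential.

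The covering step in Lemma 2 is the greedy set cover argument. Section 5 uses weight sharing (Herbster and Warmuth, 1998), calibration by randomizing between adjacent forecasts (Foster, 1999), and forecasting against bettors (Vovk, Takemura, and Shafer, 2005).

## 4 Tracking the Target with Abstaining Experts

This section builds a small pool of experts from unlabeled data. We show that when tall ladders are absent, a slowly changing expert follows $h^*$ and seldom abstains.

### 4.1 The Pool

Draw an independent uniform ordering $\pi_s$ of $[s]$ for each $s\le T$. For $V\subseteq\mathbb C$, let $n(V,S)$ count the labelings of $S$ by $V$, and let $V_{x,y}=\{h\in V:h(x)=y\}$.

For an ordering $\pi$ of $[s]$, let $S_i=\{X_{\pi(1)},\dots,X_{\pi(i)}\}$. Let $p^\pi(y\mid x)$ be the average of $n(V_{x,y},S_i)/n(V,S_i)$ over $0\le i\le\lfloor s/2\rfloor$. The *rule* $(s,V)$ outputs a label $y$ such that $p^\pi(-y\mid x)\le3/4$ for $\pi=\pi_s$ or its reverse, preferring $+1$. It abstains if there is no such label or if $V=\emptyset$. Let $A_s(V)$ be the set on which it abstains.

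Set $V_{s,s+1}=\mathbb C$. If the rule $(s,V_{s,t})$ outputs $-h^*(X_t)$ at $X_t$, obtain $V_{s,t+1}$ by adding the constraint $h(X_t)=h^*(X_t)$. Otherwise let $V_{s,t+1}=V_{s,t}$. Put $k=\lceil7d\ln(T+1)\rceil$.

**Lemma 1.** *For each $s$, at most $k$ constraints are added. With probability $1-O(1/T)$, we have $\nu_s(A_s(V_{s,t}))=O(d\log^2T)$ for all $s<t$.*

*Proof.* Sum the average of $\ln n(V,S_i)$ over the two orderings. The result lies in $[0,2d\ln(T+1)]$ by Sauer's lemma. By Jensen's inequality, each added constraint lowers it by at least $\ln(4/3)$. This proves the first claim.

Now fix a nonempty $V$ and let $\pi=\pi_s$. Put $\phi_i(x)=n(V,S_i\cup\{x\})/n(V,S_i)-1\in[0,1]$. The product of the numbers $1+\phi_i(X_{\pi(i+1)})$ telescopes, so $\sum_{i<s}\phi_i(X_{\pi(i+1)})\le d\log(T+1)$.

Let $e_i$ be the mean of the $i$th term, given the first $i$ indices and their points. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\sum_i(e_i/2-\phi_i(X_{\pi(i+1)}))\le1$. Thus $\sum_ie_i\le2d\log(T+1)+2u$ with probability at least $1-e^{-u}$.

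Let $\nu'$ be the sum of the $\mathcal D_j$ over the last $\lceil s/2\rceil$ indices of $\pi$. Then $e_i\ge\nu'(\phi_i)/s$ for $i\le\lfloor s/2\rfloor$. The average of these $\phi_i(x)$ equals $p^\pi(+1\mid x)+p^\pi(-1\mid x)-1$, which exceeds $1/2$ on $A_s(V)$. Hence $\nu'(A_s(V))\le4\sum_ie_i$. The reverse ordering handles the other indices, so
$$\nu_s(A_s(V))\le16\,(d\log(T+1)+u)$$
with probability at least $1-2e^{-u}$.

Given $X_{s+1},\dots,X_T$, every $V_{s,t}$ belongs to a fixed list of at most $(T+1)^k$ classes. Take $u=(k+3)\ln(T+1)$ and a union bound. □

A rule is *described* by $s$ and at most $k$ pairs (round, label), which define $V$. It abstains until round $s$ and all those rounds have passed.

An *expert* is a constant label or a list of at most $J(J+2)$ described rules. A list outputs the first label offered by one of its rules, and abstains if there is none. The pool $\mathcal G$ of experts has $\ln|\mathcal G|=O(d\log^4T)\le L/100$. Its outputs at time $t$ depend only on $X_1,\dots,X_t$ and the orderings.

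### 4.2 Checkpoints

Let $f_t$ be the density of $\mathcal D_t$ with respect to $\nu_T$, and let $F_t=f_1+\dots+f_t$. Fix $\gamma$. On $\Omega=[T]\times\{\mu\le\gamma\}$, let $\omega$ be the measure whose $t$th slice is $\mathcal D_t$. A *checkpoint* is a pair $(s,r)$ with $s\in[T]$ and scale $r\in\{2,4,\dots,2^J\}$. It covers
$$G(s,r)=\{(t,x)\in\Omega:\ t>s,\ F_t(x)\le rF_s(x)\}.$$

**Lemma 2.** *Suppose there is no $(\gamma,\lambda)$-ladder of height $H$, and let $\Gamma=36J\lambda H$. Then some set $U$ of checkpoints with $\sum_{(s,r)\in U}(\lambda+r)\le\Gamma(1+\ln T)$ covers all of $\Omega$ except a set of measure at most $\Gamma$.*

*Proof.* We may assume $\lambda\le T$, since otherwise $U=\emptyset$ works. We first show that no $z:\Omega\to[0,1]$ satisfies
$$\int z\,d\omega=\Gamma\quad\text{and}\quad\int_{G(s,r)}z\,d\omega\le\lambda+r\ \text{ for all }(s,r).\tag{1}$$

Suppose $z$ does. Each round has $z$-mass at most 1, so there are consecutive intervals $I_i=(s_{i-1},s_i]$, for $i\le H$ and with $s_0=0$, each of $z$-mass at least $(32J+3)\lambda$. Let $r_0\le2\lambda$ be the least scale that is at least $\lambda$. Within each $I_i$ with $i\ge2$, set $z$ to zero on $G(s_{i-1},r_0)$. Each interval retains mass at least $32J\lambda$. With this new $z$, define
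$$\zeta_i(x)=\sum_{t\in I_i}z(t,x)\frac{f_t(x)}{F_t(x)},\qquad z_i=\frac1{32J}\min\Big\{1,\sum_{j\ge i}\zeta_j\Big\},$$
where $0/0=0$ and $z=0$ off $\Omega$. Both $F_{s_i}$ and $F_{s_i}\zeta_i$ are at least $\sum_{t\in I_i}z(t,\cdot)f_t$. Hence $\nu_{s_i}(z_i)\ge\lambda$.

Next let $s=s_{i-1}\ge1$. On the intervals $I_j$ with $j\ge i$, the function $z$ vanishes on $G(s,r_0)$. We have $F_s/F_t<2/r$ on $G(s,r)\setminus G(s,r/2)$, and $F_s/F_t<1/T$ when $t>s$ and $(t,x)\notin G(s,2^J)$. Therefore
$$\nu_s\Big(\sum_{j\ge i}\zeta_j\Big)=\int_{s<t\le s_H}z\,\frac{F_s}{F_t}\,d\omega\le1+\sum_{r>r_0}\frac2r(\lambda+r)\le4J.$$
So $\nu_s(z_i)\le1/8$, and the $z_i$ form a ladder. This contradiction rules out (1).

Now choose checkpoints greedily. While the uncovered set $W$ has $\omega(W)\ge\Gamma$, the function $z=\Gamma\,\mathbb I_W/\omega(W)$ violates (1). So some $G(s,r)$ covers more than a fraction $(\lambda+r)/\Gamma$ of $W$, and we add $(s,r)$ to $U$. Since $\omega(\Omega)\le T$, the values $\lambda+r$ before the last step sum to at most $\Gamma\ln T$. The last is at most $\Gamma$. □

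### 4.3 Tracks

The *levels* are $H=1,2,4,\dots,H_*$, where $H_*$ is the least power of two exceeding $\min\{M,Q\}$. For $H<H_*$, let
$$\gamma_H=\max\{H/M,\sqrt{H/Q}\}\le1.$$
The *tags* of level $H$ are $\gamma_H,2\gamma_H,4\gamma_H,\dots$, ending with the *top tag*, which lies in $[2,4)$. There are at most $J+2$ of them. Their *capacities* are $n_H(\gamma_H)=M/\gamma_H$, and $n_H(b)=bMQ/H$ for $b>\gamma_H$. Thus
$$\max\{M,M/b\}\le n_H(b)\le bMQ/H.\tag{2}$$
Level $H_*$ has the single tag 1, with capacity $M$.

Suppose the instance does not block $(M,Q)$. Then for every level $H$ and tag $b$,
$$\text{every }(\min\{b,1\},\lambda)\text{-ladder of height }H\text{ has }\lambda H<n_H(b).\tag{3}$$
Indeed, $\lambda H\ge n_H(b)$ would give $\gamma\lambda H\ge M$ for $\gamma=\min\{b,1\}$. It would give $H\ge\gamma M$ if $b=H/M$ or $H=H_*>M$, and $\lambda H^2\ge\gamma MQ$ in the remaining cases.

A *track* assigns an expert to each round so that the assigned expert never outputs $-h^*(X_t)$. Its *pieces* are the maximal intervals on which the expert is constant.

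**Lemma 3.** *Suppose the instance does not block $(M,Q)$. With probability $1-O(1/T)$, there are tracks $g_H$ for $H<H_*$, each with at most $LH$ pieces, such that the following holds. Let $B_1=[T]$, and let $B_{2H}$ be the set of rounds on which $g_H$ abstains. Then for every level $H$ and each of its tags $b$,*
$$|\{t\in B_H:\mu_t\le b\}|\le L\,n_H(b).$$

*Proof.* Fix a level $H\ge2$. For each tag $b$, apply Lemma 2 with $\gamma=\min\{b,1\}$ and $\lambda=\lceil n_H(b)/H\rceil$, as (3) permits. Since $\lambda H\le3n_H(b)$, we obtain a set $U_b$ with $|U_b|=O(H\log^2T)$ and $\Gamma+\sum_{U_b}r=O(n_H(b)\log^2T)$.

At time $t$, for each $b$ and $r$, take the latest $s<t$ with $(s,r)\in U_b$, if any, and list the rule $(s,V_{s,t})$. The track $g_{H/2}$ uses this list, except that it uses the constant $h^*(X_t)$ when a listed rule errs. It has at most $1+(2k+1)\sum_b|U_b|\le LH/2$ pieces.

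A covered pair $(t,x)$ is also covered by the latest checkpoint before $t$ of the same scale. Moreover, $\sum_{t:(t,x)\in G(s,r)}f_t(x)\le rF_s(x)$, and $V_{s,t}$ takes at most $k+1$ values for each $s$. Let $p_t$ be the probability, given the past and the orderings, that $\mu_t\le b$ and all listed rules abstain. On the event of Lemma 1,
$$\sum_tp_t\le\Gamma+(k+1)\,O(d\log^2T)\sum_{U_b}r=O(d^2\log^5T)\,n_H(b).$$
For $H=1$, let $p_t=\mathcal D_t(\mu\le b)$. Then (3) gives $\sum_tp_t\le2n_1(b)$ directly.

By the exponential Markov inequality, the realized count exceeds $2\sum_tp_t+2\ln T$ with probability at most $T^{-2}$. Take a union bound over $H$ and $b$. □

## 5 Learning with Noise

Level $H$ tries to follow the track $g_H$, and leaves the rounds on which most of its weight abstains to later levels. It checks its predictions on randomly chosen windows, querying more often where the margin appears small.

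### 5.1 The Algorithm

Each level $H<H_*$ has a probability vector $w_H$ on $\mathcal G$, initially uniform. Round $t$ proceeds as follows.

1. Find the first $H<H_*$ at which the non-abstaining experts have $w_H$-weight at least $1/8$, and predict their heavier label. If there is none, let $H=H_*$ and predict $+1$. Level $H$ *keeps* the round.
2. Level $H$ runs its audit, described below. The audit may request $Y_t$, and it reports at most one *event*.
3. If the event is a *rejection*, it names a set of experts. Halve their weights in $w_H$.
4. If the event is an *overflow*, it names a set $F$ of rounds. If $H>1$, double the weight in $w_{H/2}$ of every expert that abstained on at most half of $F$.
5. If a vector $w$ was updated, normalize it and replace it by $(1-1/T)w+1/(T|\mathcal G|)$.

Level $H$ begins a new *epoch*, and restarts its audit, after it reports an event or any $w_{H'}$ with $H'\le H$ is updated. Level $H_*$ never queries. It overflows when it has kept $\lceil M/H_*\rceil$ rounds in the epoch, and it names those rounds.

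**The audit at level $H<H_*$.** The *rates* are $a=H'/M$ for levels $H\le H'<H_*$. For each rate $a$ and each $\ell\in\{1,2,4,\dots,2^J\}$, cut the epoch's kept rounds into consecutive windows of length $\ell$. On each window, independently with probability $H/(aM)$, start a *run* with parameters $(a,\ell)$.

A run gives each round of its window a tag $b_t\ge a$, and requests the label with probability $a/b_t$. It sets $Z_t=b_tY_t\hat Y_t$ if it made the request, and $Z_t=0$ otherwise.

A run uses only *open* tags, and initially only the top tag is open. A tag $b$ is *saturated* once the run has used it at least $L^2/(ab)$ times. Then $b/2$ opens, provided it is a tag and is at least $a$. The *floor* is the least tag that is at least $a$.

A *test set* is specified by a time interval and two experts. It consists of the window's rounds in that interval on which the first expert outputs $-\hat Y_t$ and the second abstains.

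Let $\kappa=2^{-11}$. The run keeps the following accounts, each starting at 1.

| Account | Active on round $t$ when | Multiplied by |
|---|---|---|
| Up$(g,b)$, for $g\in\mathcal G$ and a non-top tag $b$ | $b_t=b$ and $g$ abstains | $1+\kappa(Z_t-ab_t/4)$ |
| Down$(E)$, for a test set $E$ | $t\in E$ and $b_t$ is not the lowest open tag | $1+\kappa(ab_t/8-Z_t)$ |
| Test$(E,g)$ | $t\in E$ and $g$ outputs $\hat Y_t$ | $1-\kappa Z_t$ |

Let $U(b)$ and $D(b)$ be the totals of the Up and Down accounts that would be active if $b_t=b$. Then $U-D\ge0$ at the lowest open tag, and $U-D\le0$ at the top tag. So some distribution on at most two adjacent open tags gives $U-D$ mean zero. The run draws $b_t$ from it.

An expert $g$ is *refuted* once some account Test$(E,g)$ in a run of the epoch reaches $e^L$. The audit reports a rejection, naming the refuted experts, when their $w_H$-weight is at least $1/32$.

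Let $F_{a,\ell,b}$ be the set of rounds tagged $b$ by runs with parameters $(a,\ell)$. Unless $b$ is the top tag, count only runs in which $b$ is saturated. If there is no rejection, the audit reports an overflow, naming $F_{a,\ell,b}$, when for some triple
$$|F_{a,\ell,b}|\ge\frac{L^6\,n_H(b)}{aM}.\tag{4}$$

### 5.2 One Run

Condition on $X_1,\dots,X_T$ and the orderings, and suppose the conclusion of Lemma 3 holds. Condition also on the history before an epoch of level $H<H_*$.

Imagine this epoch continuing to time $T$, with all weights frozen and all events ignored. Its kept rounds and predictions are then deterministic, and the real epoch is an initial part of it.

**Lemma 4.** *With probability at least $1-e^{-L/2}$, a run of rate $a$ and floor $b_0$ satisfies the following at all times. Sets of rounds are restricted to the part of the window seen so far.*

*(a) For every expert $g$ and non-top tag $b$, the set $F$ of rounds tagged $b$ on which $g$ abstains satisfies*
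$$|F|\le2\,|\{t\in F:\mu_t\le b\}|+\frac{4\,\mathrm{reg}(F)}b+\frac{L^2}{4ab}.$$

*(b) The run refutes no expert that has not yet contradicted $h^*$ in the window.*

*(c) Suppose $\hat Y_t\ne h^*(X_t)$ throughout a test set $E$, with $\mathrm{reg}(E)\ge L^3/(2a)$ and $b_0|\{t\in E:b_t=b_0\}|\le8\,\mathrm{reg}(E)$. Then experts of total weight at least $1/32$ have been refuted.*

*Proof.* Let $m_t=\mathbb E[Y_t\hat Y_t]$. It equals $\mu_t$ if $\hat Y_t=h^*(X_t)$, and $-\mu_t$ otherwise. Let $\mathbb E_t$ condition on the past and on $b_t$. Then $\mathbb E_tZ_t=am_t$ and $\mathbb E_tZ_t^2=ab_t$.

When $b_t$ is drawn from $\{b,2b\}$, the expected change in the total of the Up and Down accounts is
$$\kappa a\,\mathbb E\big[(U-D)m_t-Ub_t/4+Db_t/8\big]\le\kappa a\,\frac b4\,\mathbb E[D-U]=0.$$
So this total is a supermartingale. So is Test$(E,g)$, until $g$ contradicts $h^*$. There are at most $e^{L/10}$ accounts. By Ville's inequality, all these processes stay below $e^L$, except with probability $2e^{-0.9L}$. This gives (b).

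For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. Ville's inequality then shows that an account with multipliers $1+x_t$ satisfies
$$\ln(\text{account})\ge\sum_t\big(\mathbb E_tx_t-2\,\mathbb E_tx_t^2\big)-L\tag{5}$$
at all times, except with probability $e^{-L}$. Assume this for every account.

For Up and Down accounts, $\mathbb E_tx_t^2\le3\kappa^2ab_t$. So (5) gives
$$\sum_{t\in F}\Big(m_t-\frac b2\Big)\le\frac{2L}{\kappa a},\qquad\sum_{t:\ \mathrm{Down}(E)\text{ active}}\Big(\frac{b_t}{16}-m_t\Big)\le\frac{2L}{\kappa a}.\tag{6}$$
Since $\sum_Fm_t\ge b\,|\{t\in F:\mu_t>b\}|-2\,\mathrm{reg}(F)$, the first inequality gives (a).

For (c), note that $m_t\le0$ on $E$. A tag $b\ne b_0$ is used at most $L^2/(ab)+1$ times while it is the lowest open tag. With the second inequality of (6), this gives
$$\sum_{t\in E}b_t\le L^3/a+8\,\mathrm{reg}(E)\le10\,\mathrm{reg}(E).$$
On each kept round, experts of weight at least $1/16$ output $\hat Y_t$. So experts of total weight at least $1/32$ each output $\hat Y_t$ on a subset of $E$ of regret at least $\mathrm{reg}(E)/32$. For each such $g$, (5) gives
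$$\ln\mathrm{Test}(E,g)\ge\kappa a\,\mathrm{reg}(E)\Big(\frac1{32}-20\kappa\Big)-L\ge L.\qquad\square$$

### 5.3 One Epoch

Let $\rho=M/H$. By Lemma 3, we can cut $[T]$ into at most $L^2H$ intervals, the *segments* of level $H$, so that in each segment $S$:

- every track $g_{H'}$ with $H'\ge H/2$ changes fewer than $H'/H$ times;
- $|\{t\in S\cap B_{H'}:\mu_t\le b\}|\le n_{H'}(b)/H$ for every level $H'\ge H$ and each of its tags $b$.

Indeed, there are $O(\log^2T)$ conditions, and each needs at most $2LH$ cuts because $n_{H'}(b)/H\ge1$. In particular, $g_H$ and $g_{H/2}$ are constant on a segment. Here $g_{1/2}$ denotes the empty list, which always abstains.

An event of level $H$ is *false* if it is a rejection naming the current expert of $g_H$, or an overflow whose set has more than half its rounds in $B_H$.

**Lemma 5.** *For an epoch of level $H<H_*$, given the preceding history:*

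*(a) the request probabilities of its runs sum to at most $L^7Q/H$;*

*(b) with probability at least $1-e^{-L/20}$, its kept rounds in each segment have regret at most $2L^6\rho$;*

*(c) the probability that it lies in one segment and ends with a false event of level $H$ is $O(\log^3T)/L$.*

*Proof.* (a) In one round, $|F_{a,\ell,b}|$ grows by at most $L^2/(ab)+1$. By (2), it therefore never exceeds twice the threshold in (4). The request probabilities on its rounds sum to at most $2L^6n_H(b)/(bM)\le2L^6Q/H$.

In any run, an unsaturated non-top tag $b$ costs at most four times as much as the saturated tag $2b$. Sum over the $O(\log^3T)$ triples $(a,\ell,b)$.

(b) Assume the conclusion of Lemma 4 for all $O(T\log T)$ possible runs. Fix a segment $S$. Each round of $B_H$ lies in $B_{H_*}$, or in $B_{H'}\setminus B_{2H'}$ for some level $H\le H'<H_*$. The rounds of $S\cap B_{H_*}$ have regret at most $\rho$.

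Fix $H'$. Suppose that in the imagined epoch, the regret on kept rounds of $S\cap B_{H'}\setminus B_{2H'}$ reaches $L^4\rho$. We show that, with high probability, the condition for a rejection holds by that time, which is deterministic.

Cut the relevant part of $S$ into at most $2H'/H$ intervals $P$ on which $g_{H'}$ and $g_{H'/2}$ are constant. Let $E_P$ be the set of kept rounds of $P$ on which $g_{H'}$ outputs $-\hat Y_t$ and $g_{H'/2}$ abstains. Put $r_P=\mathrm{reg}(E_P)$ and $u_P=|\{t\in E_P:\mu_t\le\gamma_{H'}\}|$.

Call $P$ *good* if $r_P\ge L^3M/H'$ and $r_P\ge\gamma_{H'}u_P$. Since $\sum_P\gamma_{H'}u_P\le\rho$, the other intervals carry regret at most $(2L^3+1)\rho$. So the good ones carry at least $L^4\rho/2$. A good interval also has $\gamma_{H'}|E_P|\le2r_P$.

For a good $P$, choose $\ell$ so that $P$ has more than $\ell/2$ and at most $\ell$ kept rounds. Some window of length $\ell$ contains a part $E$ of $E_P$ with $\mathrm{reg}(E)\ge r_P/2$. Let $a$ be the least rate with $a\ge L^3/r_P$. Then $a\le H'/M$, so the floor is at most $2\gamma_{H'}$. If the run of rate $a$ on this window is started, $E$ therefore satisfies the hypotheses of Lemma 4(c).

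If $a=H/M$, that run is certainly started. Otherwise $a<2L^3/r_P$, and it is started with probability at least $r_P/(2L^3\rho)$. A run is assigned to at most three intervals. So the probability that none is started is at most $e^{-L/12}$. After a union bound over $S$ and $H'$, the real epoch satisfies
$$\mathrm{reg}(\text{kept rounds in }S\cap B_H)\le L^5\rho\quad\text{for every }S.\tag{7}$$

It remains to treat $S\setminus B_H$. Its kept rounds with $\hat Y_t\ne h^*(X_t)$ form a test set $E$, given by $g_{H/2}$ and the empty list. The run with $a=H/M$ and $\ell=2^J$ is always started, covers the epoch, and has floor $\gamma_H$. By (4), it uses its floor at most $2L^6\rho/\gamma_H$ times in the real epoch. So Lemma 4(c) ends the epoch once $\mathrm{reg}(E)\ge L^6\rho$. Together with (7), this proves (b).

(c) Work on the event used in (b). Lemma 4(b) excludes a false rejection.

Let $S$ be the segment in which the epoch begins. Let $S'$ be the longest initial part of the imagined epoch that lies in $S$ and satisfies (7). It is deterministic, and it contains the real epoch whenever that lies in $S$. For a window $W$, put $W'=W\cap S'\cap B_H$ and
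$$v_b(W)=|\{t\in W':\mu_t\le b\}|+\mathrm{reg}(W')/b.$$
For each $\ell$, the segment conditions and (2) give $\sum_Wv_b(W)\le2L^5n_H(b)/H$.

Let $\Sigma$ be the sum of $v_b(W)$ over the windows on which a run with parameters $(a,\ell)$ is started. Then $\mathbb E\Sigma\le2L^5n_H(b)/(aM)$. Apply Lemma 4(a) to the expert of $g_{H/2}$ in each run where $b$ is saturated. This gives
$$|F_{a,\ell,b}\cap B_H|\le4\Sigma+|F_{a,\ell,b}|/4.$$
The same holds trivially for the top tag. So a false overflow requires $\Sigma\ge L^6n_H(b)/(16aM)$, which has probability at most $32/L$ by Markov's inequality. Sum over the triples. □

### 5.4 Proof of Theorem 1

Let $N_H$ count the epochs of level $H$, and let $K_H$ count its events. An event of level $H'$ ends epochs only at levels $H\ge H'/2$. Hence $N_H\le1+\sum_{H'\le2H}K_{H'}$, and
$$\sum_HN_H/H\le2+4\sum_HK_H/H.\tag{8}$$

Call an event of level $H<H_*$ *exceptional* if it is false or its epoch meets two segments. Call an event of level $H_*$ exceptional if it is false or $g_{H_*/2}$ changes during its epoch. Every overflow at level 1 is exceptional. Let $K'_H$ count the exceptional events of level $H$. Then
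$$\mathbb EK'_H\le L^2H+\frac{O(\log^3T)}L\,\mathbb EN_H.\tag{9}$$
For $H<H_*$ this follows from Lemma 5(c). For $H_*$ it follows from $|B_{H_*}|\le LM$ and the bound on the number of pieces.

Let $\Psi_H$ be minus the natural logarithm of the weight that $w_H$ gives to the current expert of $g_H$. Step 5 keeps $\Psi_H$ in $[0,L]$, and its mixing raises $\Psi_H$ by at most 2 in total. Apart from mixing, the updates of $w_H$ have these effects.

- A non-exceptional rejection lowers $\Psi_H$ by at least $1/64$.
- A non-exceptional overflow of level $2H$ lowers $\Psi_H$ by at least $\ln(8/5)$. Indeed, on each named round the non-abstaining experts had $w_H$-weight below $1/8$. So the doubled experts have weight at most $1/4$, and they include the expert of $g_H$.
- An exceptional event raises $\Psi_H$ by at most 1.

Since $g_H$ has at most $LH$ pieces, $w_H$ has at most $64(L^2H+2+K'_H+K'_{2H})$ non-exceptional updates. Combining this with (8) and (9),
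$$\sum_H\frac{\mathbb EN_H}H\le O(L^2\log T)+\frac{O(\log^3T)}L\sum_H\frac{\mathbb EN_H}H.$$
For large $C$, it follows that $\sum_H\mathbb EN_H/H\le L^3/2$.

By Lemma 5(a), the expected number of queries is at most $L^{10}Q/2$. For the regret, level $H<H_*$ has at most $N_H+L^2H$ intersecting pairs of an epoch and a segment. By Lemma 5(b), each costs at most $2L^6M/H$. Each epoch of level $H_*$ costs at most $3M/H_*$. The expected total is $O(L^9M)$.

The failure events of Lemmas 3 and 5(b) add $O(1)$ to each expectation. □

### 5.5 Minimax Lower Bounds

We use the following consequence of Jogdeo and Samuels (1968). If a sum of independent Bernoulli variables has mean at least an integer $n$, then it is at least $n$ with probability at least $1/2$.

Consider a game of $\lambda$ rounds. A special cell is uniform in $[N]$. Each round shows an independent uniform cell. Its label has mean $\gamma$ if the cell is special, and $-\gamma$ otherwise. An *error* is a prediction opposite to the sign of the mean. The next proof follows the bandit lower bound of Auer, Cesa-Bianchi, Freund, and Schapire (2002).

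**Lemma 6.** *(a) If $4\le N\le\lambda$, then with probability at least $1/8$, any learner makes at least $\lambda/(4N)$ errors or more than $N/(256\gamma^2)$ queries.*

*(b) If $N=2$, any learner makes at least $\frac14\min\{\lambda,1/(32\gamma^2)\}$ errors in expectation.*

*Proof.* Let $P_j$ be the law of the transcript when cell $j$ is special, and $P_0$ its law when no cell is. Let $q_j$ be the expected number of queries in cell $j$ under $P_0$. In total variation,
$$\|P_0-P_j\|\le2\gamma\sqrt{q_j}.\tag{10}$$
For $\gamma\le1/2$, this follows from Pinsker's inequality, since each such query contributes divergence at most $4\gamma^2$. For $\gamma>1/2$, it follows from $\|P_0-P_j\|\le\min\{1,q_j\}$.

(a) Make the learner stop querying just before it would exceed $N/(256\gamma^2)$ queries. By (10), the average of $\|P_0-P_j\|$ is then at most $1/8$.

Let $c_j$ count the rounds in cell $j$. The correct predictions for special cells $j$ and $j'$ differ on $c_j+c_{j'}$ rounds. So in any transcript, at most one $j$ would yield fewer than $c_j/2$ errors. Also, $c_j\ge\lfloor\lambda/N\rfloor\ge\lambda/(2N)$ with probability at least $1/2$.

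Thus under $P_0$, a uniform $j$ yields at least $\lambda/(4N)$ errors with probability at least $1/2-1/N\ge1/4$. Passing to $P_j$ loses at most $1/8$. The original learner differs from the stopped one only if it exceeds the query bound.

(b) Suppose a round is preceded by at most $1/(32\gamma^2)$ others. By (10), the laws of the learner's information at that round under $P_1$ and $P_2$ are within $1/2$. The correct predictions are opposite, so it errs with probability at least $1/4$. □

*Proof of Theorem 2.* Take a ladder witnessing that $(M,Q)$ is blocked, and a star tree with a value of $N$ chosen below. Draw $\sigma$ uniformly from $[N]^H$.

The kernel acts on $x$ as follows. Draw $\xi$ uniformly from $[0,1)$ and $j$ uniformly from $[N]$. The *depth* of the example is $i=|\{i':\xi<z_{i'}(x)\}|$. Output $x_0$ if $i=0$, and $x_{\sigma_1\cdots\sigma_{i-1}j}$ otherwise. Let the target be $h_\sigma$, with margin 1 at $x_0$ and $\gamma$ elsewhere. This is an image of the instance.

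Fix $i\ge1$. With probability at least $1/2-1/8\ge1/4$, the first $s_i$ rounds contain at least $\lambda$ examples of depth $i$ and none of greater depth. Condition on such a sequence of depths, and on all coordinates of $\sigma$ except $\sigma_i$. Examples of smaller depth and their labels are independent of $\sigma_i$. So the first $\lambda$ rounds of depth $i$ form the game of Lemma 6. These sets of rounds are disjoint for different $i$.

If $H\ge\gamma M/4$, take $N=2$. Averaged over $\sigma$, Lemma 6(b) gives
$$\bar R_T\ge\tfrac1{16}\min\{\gamma\lambda H,\ H/(32\gamma)\}\ge2^{-11}M.$$

Otherwise $\lambda H^2\ge\gamma MQ$. Put $u=\gamma\lambda H/M\ge1$ and $N=\lfloor4u\rfloor$. Then $\max\{4,3u\}\le N\le\lambda$. By Lemma 6(a), for each $i$, with probability at least $1/32$ the rounds of depth $i$ have regret at least $M/(16H)$ or contain at least $3Q/(256H)$ queries. Averaged over $\sigma$, this gives $\bar R_T/M+\bar Q_T/Q\ge3/8192$.

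In either case, some $\sigma$ attains the average. □

## 6 Specific Models of Drift

In this section we assume Tsybakov's condition: $\mathcal D_t(\mu\le\gamma)\le c\gamma^\alpha$ for all $t$ and $\gamma\in(0,1]$, where $c\ge1$ and $\alpha\ge0$. Constants may depend on the parameters of the assumptions, and $\tilde O$ hides powers of $d$ and $\log T$. For a family $\mathbb D$, let $\mathcal N(\epsilon)$ be the $\epsilon$-covering number of its **convex hull** in total variation.

**Lemma 7.** *For a $(\gamma,\lambda)$-ladder of height $H$, put $r=\lambda H/T$. Then:*

*(a) $r\le\frac87\min\{1,c\gamma^\alpha\}$;*

*(b) if every $\mathcal D_t\in\mathbb D$, then $H\le4\log\big(\mathcal N(r/32)(1+32/r)\big)$;*

*(c) if every $\|\mathcal D_t-\mathcal D_{t+1}\|\le\Delta$, then $H\le2T\sqrt{\Delta/\lambda}+\log(2T)$.*

*Proof.* Write $I_i=(s_{i-1},s_i]$. For (a), each $I_i$ contributes at least $\lambda-1/8$ to $\nu_T(z_1)$.

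For (b), let $\epsilon=r/32$ and $\ell=2T/H=\lambda/(16\epsilon)$. There are $n\ge H/2$ intervals of length at most $\ell$. Renumber them and their functions $1,\dots,n$, and put $z_{n+1}=0$. Define $\Phi(P)=(P(z_i-z_{i+1}))_{i\le n}$, a contraction into $\ell_1^n$ for the $L_1$ norm on measures.

The vector $v_j=\Phi(\sum_{t\in I_j}\mathcal D_t)$ has $j$th entry at least $3\lambda/4$, and its later entries sum to at most $1/8$. Set those later entries to zero. The resulting vectors form a triangular matrix, so their absolutely convex hull has volume at least $(3\lambda/4)^n$ times that of the unit ball.

That hull lies within $1/8$ of the set of vectors $\ell\Phi(pP-p'P')$, where $P,P'$ are in the convex hull of $\mathbb D$, $p,p'\ge0$ and $p+p'\le1$. Rounding $P,P',p,p'$ covers the hull by $(\mathcal N(\epsilon)(1+1/\epsilon))^2$ balls of radius $4\epsilon\ell+1/8\le3\lambda/8$. By volume, at least $2^n$ balls are needed.

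For (c), at most $\log(2T)$ intervals have $|I_i|>s_{i-1}$. In any other, compare round $s_{i-1}+j$ with round $s_{i-1}+1-j$. This gives $\lambda-1/8\le1/8+\Delta|I_i|^2$, so $|I_i|\ge\frac12\sqrt{\lambda/\Delta}$. □

**Corollary 2.** *Suppose the distributions lie in a family with $\log\mathcal N(\delta)=O(\delta^{-m}\log(2/\delta))$, where $m\ge0$. Let*
$$A=\max\Big\{m+1,\ \frac{m\alpha+\alpha+2}{\alpha+1}\Big\},\qquad B=\max\Big\{1,\ m,\ \frac{m\alpha+2}{\alpha+1}\Big\}.$$
*For $(2/T)^{1/A}\le\epsilon\le1$, one can achieve $\bar R_T=\tilde O(\epsilon T)$ and $\bar Q_T=\tilde O(\epsilon^{-B})$.*

*Under Assumption 2, in the worst case over such instances, $\bar R_T=\Omega(T^{1-1/A})$, and keeping $\bar R_T$ below a small constant times $\epsilon T$ requires $\bar Q_T=\Omega(\epsilon^{-B})$. These lower bounds hold already for families whose own covering numbers are $O(\delta^{-m})$.*

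*Proof.* By Lemma 7, a ladder with $\gamma\lambda H\ge\epsilon T$ has $H=O(r^{-m}\log T)$ and
$$\gamma\le1,\qquad\gamma r\ge\epsilon,\qquad r=O(\gamma^\alpha).$$
In logarithmic coordinates this region is a triangle. Up to constants, its vertices $(\gamma,r)$ are $(1,1)$, $(1,\epsilon)$ and $(\epsilon^{1/(\alpha+1)},\epsilon^{\alpha/(\alpha+1)})$. Evaluating there gives
$$\frac H\gamma=O(\epsilon^{1-A}\log T),\qquad\frac{\lambda H^2}{\gamma\epsilon T}=O(\epsilon^{-B}\log T).$$
So a sufficiently large multiple of $(\epsilon T\log T,\ \epsilon^{-B}\log T)$ is not blocked. Theorem 1 applies, unless $M>T$, when no queries are needed.

Conversely, at each vertex take $H=\lfloor r^{-m}\rfloor$ phases of $\lfloor T/H\rfloor$ rounds, extending the last to time $T$. Phase $i$ puts mass $r$ on its own point, of margin $\gamma$, and the rest on a common point of margin 1. Let $z_i$ indicate the points of phases $i,\dots,H$. This is a ladder with $\lambda=\Theta(rT/H)$.

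One of these three instances blocks a pair of order $(\epsilon T,\epsilon^{-B})$. At $\epsilon=(2/T)^{1/A}$, one of them blocks $(\Omega(\epsilon T),Q)$ for every $Q$. Apply Theorem 2. □

Yang's covering condition implies the hypothesis of Corollary 2, by discretizing mixture weights. So the mistake exponent in her Theorem 9 is the true one for $m\le1$, and it should be $m/(m+1)$ for $m>1$. For convex families, her condition can be weakened exponentially, to a bound on the logarithm of the covering number.

**Corollary 3.** *Suppose every $\|\mathcal D_t-\mathcal D_{t+1}\|\le\Delta$, and $T\ge1/\Delta$. For $\sqrt{2\Delta}\le\epsilon\le1$, one can achieve*
$$\bar R_T=\tilde O(\epsilon T),\qquad\bar Q_T=\tilde O\big(T\Delta\,\epsilon^{-(\alpha+2)/(\alpha+1)}\big).$$
*Under Assumption 2, in the worst case $\bar R_T=\Omega(T\sqrt\Delta)$, and keeping $\bar R_T$ below a small constant times $\epsilon T$ requires $\bar Q_T=\Omega(T\Delta\,\epsilon^{-(\alpha+2)/(\alpha+1)})$.*

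*Proof.* By Lemma 7, every ladder has $\lambda H^2=O(T^2\Delta\log T)$. Let $M$ be a large multiple of $\epsilon T\log T$, and suppose $\gamma\lambda H\ge M$. Then $H\ge\gamma M$ is impossible, since it would give $\lambda H^2\ge M^2$. Also $\gamma=\Omega(\epsilon^{1/(\alpha+1)})$, so $\lambda H^2/(\gamma M)=O(T\Delta\epsilon^{-(\alpha+2)/(\alpha+1)})$. Apply Theorem 1 as before.

Conversely, use phases of $\lceil r/\Delta\rceil$ rounds. In each, mass $r$ moves at constant speed from the previous phase's point to a new point of margin $\gamma$. The remaining mass stays on a point of margin 1. This gives a ladder with $\lambda=\Theta(r^2/\Delta)$ and $H=\Theta(T\Delta/r)$. Apply Theorem 2 with $(\gamma,r)=(1,\sqrt{2\Delta})$ and with $(\gamma,r)=(\epsilon^{1/(\alpha+1)},\epsilon^{\alpha/(\alpha+1)})$. □

## 7 Discussion

Theorem 1 is not a sharper analysis of CAL with an arbitrary empirical risk minimizer. Let $T=2K$, let the first $K$ distributions be uniform on $[K]$, and let the rest be the point masses at $1,\dots,K$. The first $K$ rounds are i.i.d. and $\nu_T=2\nu_K$, so ladders have height $O(\log T)$. Without noise, Theorem 1 then gives polylogarithmically many mistakes.

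Now take the class of singletons together with the all-negative target. Suppose the minimizer proposes $\{k\}$ just before round $K+k$ whenever that is consistent. It errs at every point missed in the first half, so it makes $\Omega(T)$ mistakes.

Several questions remain. For classes without star trees, such as thresholds, Theorem 1 holds but need not be tight. The factor $L^{10}$ is crude, and we have not determined the right dependence on $d$. Lemma 1 uses independence, so our results do not cover drift that reacts to the data. Finally, can the same trade-off be attained efficiently with an empirical risk minimization oracle?
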